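# A Fully Single Loop Algorithm for Bilevel Optimization beyond the Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits fully single loop, Hessian inverse free methods for stochastic nonconvex-strongly-convex bilevel optimization. Li, Gu and Huang showed that their algorithm FSLA reaches hyper-gradient norm $\epsilon$ with $\tilde O(\epsilon^{-4})$ samples. Later methods need $O(\epsilon^{-3})$, which is the optimal worst-case order under mean-squared smoothness. Under assumptions weaker than those of FSLA, we prove that a fully single loop method needs only $O((D_\epsilon+\log(1/\epsilon))\epsilon^{-2})$ samples. Here $D_\epsilon$ is a length determined by the near-critical values of the objective. It never exceeds $\Delta/\epsilon$, where $\Delta$ is the initial gap, and the dependence on it is optimal. It is logarithmic for every analytic problem with a bounded sublevel set and for sigmoid data reweighting, so these problems need $\tilde O(\epsilon^{-2})$ samples. A restarted version attains the same leading term without knowing any problem constant. It also drives the squared hyper-gradient to zero at rate $o(K^{-2/3})$ in the number $K$ of samples, almost surely, on every problem in the class.

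## 1 Introduction

In this paper, we ask how many samples a given bilevel problem requires. Such a problem minimizes an outer objective that depends on the solution of an inner problem, as in hyper-parameter optimization and data cleaning. Its gradient, the hyper-gradient, involves the inner solution and a linear system with the inner Hessian.

Li, Gu and Huang (2022) proposed FSLA, which keeps one state for each of these two objects and updates each state once per iteration. Their main result (Theorem 5, in the form proved in their appendix) bounds the average squared hyper-gradient by $O(\log K/\sqrt K)$. Reaching $\mathbb E\|\nabla f\|^2\le\epsilon^2$ therefore takes $\tilde O(\epsilon^{-4})$ samples. Variance reduction on all the states improves this to $O(\epsilon^{-3})$, and a lower bound excludes a better worst-case exponent under mean-squared smoothness.

The bound $\epsilon^{-3}$ has two factors. Maintaining an $\epsilon$-accurate hyper-gradient costs about $\epsilon^{-2}$ samples per unit of distance travelled, and the standard analysis allows a distance of $\Delta/\epsilon$. That distance is needed only if a constant fraction of the values of $f$ are nearly critical. We replace it by a length adapted to the problem. Our contributions are:

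1. We prove that a normalized fully single loop algorithm has sample complexity $O((D_\epsilon+\log(1/\epsilon))\epsilon^{-2})$, where $D_\epsilon\le\Delta/\epsilon$ (Theorem 5). The dependence on $D_\epsilon$ is optimal.
2. We show that the complexity is $\tilde O(\epsilon^{-2})$ for broad classes of analytic nonconvex problems, however degenerate their critical points are (Corollary 3.2).
3. We obtain the same leading term without knowing $D_\epsilon$, the strong convexity modulus, or any other constant (Theorem 6). This yields the almost sure rate $o(K^{-2/3})$ on every problem covered by the FSLA theorem (Theorem 7).

| Result | Samples for accuracy $\epsilon$ | Uses problem constants |
|---|---|---|
| FSLA | $\tilde O(\epsilon^{-4})$ | yes |
| BSVRB, ALS-STORM, SPABA | $O(\epsilon^{-3})$ | yes |
| Theorem 5, in expectation | $O((D_\epsilon+\log\frac1\epsilon)\epsilon^{-2})$ | yes |
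| Theorem 6, in probability | $O((D_\epsilon+\log^2\frac1\epsilon)\epsilon^{-2})$ | no |
| Theorem 7, almost surely | $o(\epsilon^{-3})$ on each problem | no |

**Organization:** Section 2 discusses earlier work. Section 3 defines and bounds $D_\epsilon$. Section 4 gives the algorithms and Section 5 their guarantees. Section 6 treats an example, and Section 7 concludes. The longer proofs are in the appendices.

**Notations:** $\nabla$ denotes a full gradient and $\partial$ a partial derivative. Norms are Euclidean or spectral. $\Pi_r$ is the projection onto the ball of radius $r$ about the origin, and $d/\|d\|=0$ when $d=0$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Related Works

Ghadimi and Wang (2018) gave finite-time guarantees for stochastic bilevel optimization. AmIGO (Arbel and Mairal 2022), SOBA (Dagréou et al. 2022) and MA-SOBA (Chen, Xiao and Balasubramanian 2023) track the linear system as FSLA does and have order $\epsilon^{-4}$. Khanduri et al. (2021) and Yang, Ji and Liang (2021) reached $\tilde O(\epsilon^{-3})$ using Neumann series. BSVRB (Hu et al. 2023), ALS-STORM (Huo and Su 2024) and SPABA (Chu et al. 2024) attain $O(\epsilon^{-3})$, matching Arjevani et al. (2023). These are the closest earlier results. Recent bounds of Chen, Ji and Zhang (2026), Gu, Wu and Yang (2026), and Pan and Yang (2026) concern the worst case for stochastic oracles without sample smoothness.

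Our iteration uses known components. Three STORM estimators (Cutkosky and Orabona 2019) with a projected auxiliary state appear in BSVRB and ALS-STORM. Normalized variance-reduced steps come from SPIDER (Fang et al. 2018). Our tracking analysis builds on the contraction of recursive estimators in SARAH (Nguyen et al. 2017) and ROOT-SGD (Li, Mou, Wainwright and Jordan 2022).

Integrating the inverse of the least slope on each level set is a classical way to bound the length of gradient curves (Kurdyka 1998; Bolte et al. 2010). Our $D_\epsilon$ truncates that integral, which makes it finite for every problem and robust to gradient errors. Related results include deterministic rates for definable functions (Josz 2023) and SGD rates that depend on a Łojasiewicz exponent (Tadić 2015). Faster stochastic rates are also known under convexity (Foster et al. 2019) or a global Kurdyka–Łojasiewicz inequality with known parameters (Fatkhullin et al. 2022). Our general bounds require none of these properties.

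Yang et al. (2024) give tuning-free deterministic bilevel methods. Gong, Hao and Liu (2025) adapt to the noise at order $\epsilon^{-4}$, given the inner curvature constants. In single-level problems, adaptive STORM has order $\epsilon^{-3}$ with a worse dependence on the constants (Jiang et al. 2024), and grid search matches tuned SGD up to logarithms (Attia and Koren 2024; Zhao et al. 2026). Our search borrows validation of sampled iterates from Ghadimi and Lan (2013), and the counting of accepted and rejected steps from probabilistic line search (Cartis and Scheinberg 2018).

## 3 A General Formulation of Descent Length

We consider

$$\min_{\lambda\in\mathbb R^p} f(\lambda):=F(\lambda,\omega_\lambda),\qquad \omega_\lambda=\arg\min_\omega G(\lambda,\omega).$$

As in the analysis of FSLA, the outer variable is unconstrained. The initial point is $(\lambda^\circ,\omega^\circ)$. Let $f^*=\inf f>-\infty$ and $\Delta=f(\lambda^\circ)-f^*$. Write $z=(\lambda,\omega)$, $g=\partial_\omega G$, $H=\partial_{\omega^2}G$ and $J=\partial_{\omega\lambda}G$.

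**Proposition 1.** *Under the assumptions of Section 5, let $v(z)=H(z)^{-1}\partial_\omega F(z)$ and $\Psi(z)=\partial_\lambda F(z)-J(z)v(z)$. Then $\nabla f(\lambda)=\Psi(\lambda,\omega_\lambda)$, and $\nabla f$ is $L_f$-Lipschitz with $L_f$ given in (3).*

This is standard (Ghadimi and Wang 2018), and Appendix A derives the constant. For $s>0$ define

$$\chi(t)=\inf\{\|\nabla f(\lambda)\|:f(\lambda)=t\},\qquad \Phi_s(\lambda)=\int_{f^*}^{f(\lambda)}\frac{dt}{\max\{\chi(t),s\}},\qquad D_s=\Phi_s(\lambda^\circ),$$

with $\inf\emptyset=\infty$. The set $\{\chi<s\}$ is the image under $f$ of an open set, hence $\sigma$-compact, so $\chi$ is Borel.

We call $D_s$ the *descent length*. It is nonincreasing in $s$, while $sD_s$ is nondecreasing and at most $\Delta$. The potential $\Phi_s$ need not be smooth, but it obeys a descent inequality.

**Lemma 2.** *Let $d$ be any vector, $\theta=\|d-\nabla f(\lambda)\|$ and $\lambda^+=\lambda-\alpha d/\|d\|$. For every $s>0$,*

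$$\Phi_s(\lambda)-\Phi_s(\lambda^+)\ge\alpha\left[\min\Big\{1,\frac{\|d\|}{s}\Big\}-\frac{3(\theta+L_f\alpha)}{s}\right].\tag{1}$$

*Proof.* Put $\pi=1/\max\{\chi,s\}$, $\lambda(t)=\lambda-td/\|d\|$, $a(t)=\nabla f(\lambda(t))$ and $\theta'=\theta+L_f\alpha$. The substitution rule holds for a bounded Borel integrand and a $C^1$ substitution, so

$$\Phi_s(\lambda)-\Phi_s(\lambda^+)=\int_0^\alpha\pi(f(\lambda(t)))\,\langle a(t),d/\|d\|\rangle\,dt .$$

Since $\|a(t)-d\|\le\theta'$, the inner product is at least $\|d\|-\theta'\ge\|a(t)\|-2\theta'$. Since $\chi(f(\lambda(t)))\le\|a(t)\|$,

$$\pi(f(\lambda(t)))\,\|a(t)\|\ge\min\{1,\|a(t)\|/s\}\ge\min\{1,\|d\|/s\}-\theta'/s .$$

Combining these bounds with $0\le\pi\le1/s$ proves (1). ∎

The descent length is small when the near-critical *values* cluster. The critical *points* may be numerous, degenerate or non-isolated.

**Lemma 3.** *Suppose there are numbers $t_1,\dots,t_N$, $A>0$ and $\gamma\in(0,1]$ such that*

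$$\min_i|f(\lambda)-t_i|\le A\|\nabla f(\lambda)\|^\gamma\quad\text{whenever } f(\lambda)\le f(\lambda^\circ).\tag{2}$$

*Let $\epsilon\le1$. If $\gamma<1$, then $D_\epsilon\le2NA\epsilon^{\gamma-1}/(1-\gamma)$. If $\gamma=1$, then $D_\epsilon\le\Delta+2NA\log(1/\epsilon)$.*

*Proof.* Let $\mathcal V(s)$ be the measure of $\{t\in[f^*,f(\lambda^\circ)]:\chi(t)<s\}$. Fubini's theorem gives $D_\epsilon=\int_\epsilon^\infty\mathcal V(s)s^{-2}ds$. By (2), $\mathcal V(s)\le\min\{\Delta,2NAs^\gamma\}$. Integrate, splitting at $s=1$ when $\gamma=1$. ∎

**Corollary 3.1.** *Condition (2) holds with $N=\gamma=1$ if $f$ is convex with a bounded initial sublevel set, or if $\|\nabla f\|^2\ge2\mu_f(f-f^*)$ for some $\mu_f>0$.*

Take $t_1=f^*$. In the first case $A$ is the diameter of the sublevel set, and in the second $A=\sqrt{\Delta/(2\mu_f)}$.

**Corollary 3.2.** *Condition (2) holds with $\gamma=1$, and hence $D_\epsilon=O(\log(1/\epsilon))$, in each of the following cases.*

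*(a) $F$ and $G$ are real analytic, and $\{f\le f(\lambda^\circ)\}$ is bounded.*

*(b) $F=\tilde F(\operatorname{sig}(\lambda),\omega)$ and $G=\tilde G(\operatorname{sig}(\lambda),\omega)$, where $\operatorname{sig}$ is the coordinatewise sigmoid and $\tilde F,\tilde G$ are real analytic near every $(a,\omega)$ with $a\in[0,1]^p$.*

The proof is in Appendix B. Case (b) allows unbounded sublevel sets and an unattained infimum. In both cases $N$ and $A$ depend on the problem, and possibly on its dimension.

## 4 Normalized Fully Single Loop Algorithm

One sample $\xi$ gives estimates of the inner gradient, the residual of the linear system, and the hyper-gradient:

$$T(z,v;\xi)=\big(g(z;\xi),\ \ H(z;\xi)v-\partial_\omega F(z;\xi),\ \ \partial_\lambda F(z;\xi)-J(z;\xi)v\big).$$

Algorithm 1 tracks all three. Each iteration evaluates one sample at two points and uses only gradients and matrix-vector products.

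> **Algorithm 1** (start $\lambda_0$; parameters $n,\alpha,\eta,\tau,r$)
>
> 1. Set $\omega_0=\omega^\circ$, $v_0=0$ and $(h_0,u_0,d_0)=0$.
> 2. For $k=0,\dots,2n-1$:
>    - Set $\lambda_{k+1}=\lambda_k-\alpha\,\mathbf 1\{k\ge n\}\,d_k/\|d_k\|$.
>    - Set $\omega_{k+1}=\omega_k-\tau h_k$ and $v_{k+1}=\Pi_r(v_k-\tau u_k)$.
>    - Draw $\xi_{k+1}$ and set
>    $$(h,u,d)_{k+1}=T(z_{k+1},v_{k+1};\xi_{k+1})+(1-\eta)\big((h,u,d)_k-T(z_k,v_k;\xi_{k+1})\big).$$
> 3. Among $k\in\{n,\dots,2n-1\}$, keep the $\lceil n/2\rceil$ indices with smallest $\|d_k\|$. Output $\hat\lambda=\lambda_k$ for a uniformly drawn kept index.

When the problem constants are unknown, we take $\tau=\eta^{1/4}$ and $r=\eta^{-1/16}$. Algorithm 2 then chooses $(\alpha,\eta)$. It tries long steps first and keeps the progress of every run whose estimates pass a spot check. All runs use fresh samples.

> **Algorithm 2** (anchor $\bar\lambda$; accuracy $\epsilon$; budget $K$)
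>
> 1. Set $W=\lfloor\min\{(K\epsilon^2)^{1/34},\epsilon^{-1/4}\}\rfloor$, $n=\lfloor K/(8W^2)\rfloor$ and $n'=\lfloor n/W^6\rfloor$.
> 2. List the pairs $(\alpha,\eta)=(2^a\epsilon^2,2^b\epsilon^2)$, for integers $|a|,|b|\le\log_2W$, by nonincreasing $\alpha$. Start with the first pair.
> 3. Repeat for $2W^2$ rounds:
>    - Run Algorithm 1 from $\bar\lambda$ with $(n,\alpha,\eta)$.
>    - Draw $W^6$ independent uniform indices $k_i\in\{n,\dots,2n-1\}$. For each, run Algorithm 1 from $\lambda_{k_i}$ with $(n',0,\epsilon^2W^{-9})$, and call its final hyper-gradient estimate $\hat d_i$.
>    - If some $\|\hat d_i\|\le\epsilon/2$, **report** $\lambda_{k_i}$ and stop.
>    - If the average of $\|\hat d_i-d_{k_i}\|$ is at most $\epsilon/20$, **accept** and set $\bar\lambda=\lambda_{2n}$. Otherwise **reject**.
>    - If the current pair has $W$ more rejections than acceptances, move to the next pair. Stop if none remains.

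A round uses at most $4n$ samples, so the total is at most $K$. The powers of $W$ are chosen to keep the proof short.

## 5 Theoretical Analysis

The following inequalities are required for all arguments and all vectors $w$.

**Assumption A (Outer Function).** $F$ is differentiable, $f$ is bounded below, $\|\partial_\omega F\|\le C_F$, and $\mathbb E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le L_F^2\|z-z'\|^2$.

**Assumption B (Inner Function).** $G$ is $C^2$ and $\mu$-strongly convex in $\omega$. Moreover:

- (a) $\mathbb E\|g(\lambda,\omega;\xi)-g(\lambda',\omega;\xi)\|^2\le C_G^2\|\lambda-\lambda'\|^2$ and $\mathbb E\|J(z;\xi)w\|^2\le C_G^2\|w\|^2$.
- (b) $\mathbb E\|g(\lambda,\omega;\xi)-g(\lambda,\omega';\xi)\|^2\le L_G\langle g(\lambda,\omega)-g(\lambda,\omega'),\omega-\omega'\rangle$ and $\mathbb E\|H(z;\xi)w\|^2\le L_G\langle H(z)w,w\rangle$.
- (c) $\mathbb E\|(H(z;\xi)-H(z';\xi))w\|^2\le\rho^2\|z-z'\|^2\|w\|^2$, and likewise for $J$.

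**Assumption C (Bounded Variance).** The samples are i.i.d. and all estimates are unbiased. The variances of $\nabla F(z;\xi)$ and $g(z;\xi)$ are at most $\sigma^2$. Those of $H(z;\xi)w$ and $J(z;\xi)w$ are at most $\sigma^2\|w\|^2$.

These conditions follow from the hypotheses of the FSLA theorem (Appendix A). Define

$$\begin{gathered}\kappa=\frac{L_G}\mu,\qquad M=\frac{C_F}\mu,\qquad \bar L=L_F+\rho M,\qquad\Gamma=1+\frac{C_G}\mu,\\ L_f=\Gamma^2\bar L,\qquad L=\sqrt\kappa\,L_f,\qquad\Sigma=\sigma\Gamma\Big(1+M+\frac{\bar L}\mu\Big).\end{gathered}\tag{3}$$

We take the upper bounds $\sigma$ and $L_F$ to be positive. Let $Q\ge2$ bound each of $L_F$, $C_F$, $L_G$, $C_G$, $\rho$, $\sigma$, $1/\mu$, $1/L_F$, $1/\sigma$, $\Delta$ and $\|\omega^\circ-\omega_{\lambda^\circ}\|$. The letter $P$ denotes a quantity $Q^c$ whose exponent may change between occurrences.

We first bound the tracking error $\theta_k=\|d_k-\nabla f(\lambda_k)\|$.

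**Lemma 4.** *There are absolute constants $c_0,C_0$ for which the following holds under Assumptions A–C. Run Algorithm 1 with either*

- *(I) $\tau=1/(12L_G)$, $r=M$ and $\eta\le1/(288\kappa^2)$; or*
- *(II) $\tau=\eta^{1/4}$, $r=\eta^{-1/16}$, $\alpha\le\eta^{3/4}$ and $\eta\le Q^{-c_0}$.*

*Put $R=Q(1+\|\lambda_0-\lambda^\circ\|)/\eta$. For every $k\ge C_0\eta^{-1}\log R$,*

$$\mathbb E\theta_k^2\le C\mathcal E,\qquad\text{where }\ \mathcal E=\Sigma^2\eta+L^2\alpha^2/\eta .$$

The proof is in Appendix C. The lemma shows that accuracy $\epsilon$ can be maintained at speed $\alpha\asymp\epsilon^2/(\Sigma L)$. Lemma 2 shows that travelling a distance of order $D_\epsilon$ suffices. Together they give the main result.

**Theorem 5.** *Let Assumptions A–C hold and $0<\epsilon\le\min\{1,\Sigma/\kappa\}$. Run Algorithm 1 from $\lambda^\circ$ in setting (I), with $\eta=c_1\epsilon^2/\Sigma^2$ and $\alpha=c_1\epsilon^2/(\Sigma L)$ for a small absolute constant $c_1$. Then $\mathbb E\|\nabla f(\hat\lambda)\|^2\le\epsilon^2$ whenever the number of samples $K=2n$ satisfies*

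$$K\ge C\,\frac{\Sigma L\,D_\epsilon+\Sigma^2\log(Q/\epsilon)}{\epsilon^2}.\tag{4}$$

Since $D_\epsilon\le\Delta/\epsilon$, this is always $O(\epsilon^{-3})$. Under (2) it is $O(\epsilon^{-(3-\gamma)})$ for $\gamma<1$ and $O(\epsilon^{-2}\log(1/\epsilon))$ for $\gamma=1$. The step sizes are the same in all these cases. The FSLA theorem controls a uniformly drawn iterate, whereas Theorem 5 uses the selection in line 3, which costs no samples.

**Optimality.** Arjevani et al. (2023) proved the following for single-level problems with gap at most $\Delta$, variance $\sigma^2$ and mean-squared smoothness $L_F$. If $\epsilon\le c\sqrt{L_F\Delta}$ and the dimension is large enough, every randomized algorithm that queries each sample at two points needs $\Omega(\Delta L_F\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ samples, in the worst case, to ensure $\mathbb E\|\nabla f\|\le\epsilon$.

Embed such a problem by taking $F$ independent of $\omega$ and $G=L_F\|\omega\|^2/2$. Then $\Sigma=2\sigma$ and $L=L_F$. Choosing $\Delta=\epsilon D$ gives $D_\epsilon\le D$. Thus, for $\epsilon\le cL_FD$, these problems with $D_\epsilon\le D$ require $\Omega((\Sigma LD+\Sigma^2)\epsilon^{-2})$ samples. This matches (4) except for the logarithm in its second term. We make no optimality claim about the dependence on $\kappa$.

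The first term of (4) is also attainable without tuning.

**Theorem 6.** *Let Assumptions A–C hold, $\delta\in(0,1)$ and $\epsilon\le(\delta/Q)^c$. If*

$$K\ge\frac{C\,\Sigma L\,D_\epsilon+C\log^2(1/\epsilon)+(Q/\delta)^c}{\epsilon^2},$$

*then, with probability at least $1-\delta$, Algorithm 2 started at $\lambda^\circ$ reports a point with $\|\nabla f\|\le\epsilon$.*

Finally, we remove the inputs $\epsilon$ and $K$. At stage $j=2,3,\dots$, call Algorithm 2 with $\epsilon=2^{-j}$ and the successive budgets $j^{68}4^j2^i$, for $i=0,\dots,2j$. End the stage at the first report or after its last call. The first call starts at $\lambda^\circ$, and each later call inherits the previous anchor. Let $\hat\lambda_K$ be the last point reported within the first $K$ samples.

**Theorem 7.** *For every problem satisfying Assumptions A–C, almost surely,*

$$\|\nabla f(\hat\lambda_K)\|^2=o(K^{-2/3}).$$

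*If (2) holds with $\gamma=1$ on every sublevel set, with constants depending on the level, then almost surely $\|\nabla f(\hat\lambda_K)\|^2=\tilde O(1/K)$.*

This is consistent with the lower bound, whose hard instance changes with $\epsilon$. The three theorems are proved in Appendix D.

## 6 Example: Hyper Data-cleaning

We report no experiments, and instead apply the theorems to a population version of the data-cleaning task. Let $\mathcal P_1,\dots,\mathcal P_p$ be training sources and $\mathcal P_0$ a validation distribution, all with bounded features. With $l$ the logistic loss of a linear classifier, set

$$F=\mathbb E_{\mathcal P_0}l(\omega),\qquad G=\frac1p\sum_{j=1}^p\operatorname{sig}(\lambda_j)\,\mathbb E_{\mathcal P_j}l(\omega)+\frac\mu2\|\omega\|^2 .$$

The loss is nonnegative and convex, and the loss and the sigmoid have bounded derivatives of orders one to three. Hence Assumptions A–C hold. The expected losses are analytic, because the logistic loss extends holomorphically to a strip and the features are bounded.

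Corollary 3.2(b) and Theorem 5 give sample complexity $O(\epsilon^{-2}\log(1/\epsilon))$ for each such problem. Neither convexity of $f$ nor a finite-sum structure is needed.

## 7 Conclusion

We bounded the sample complexity of a fully single loop bilevel method by the descent length of the problem. The bound contains the optimal worst-case order $\epsilon^{-3}$ and falls to $\tilde O(\epsilon^{-2})$ on broad nonconvex classes. With restarts, it requires no problem constants and gives $o(\epsilon^{-3})$ on every fixed problem. The tuning-free guarantees have large lower-order constants, which we have not optimized.

## References

- Arbel, Mairal (2022). Amortized implicit differentiation for stochastic bilevel optimization. ICLR.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. Math. Program.
- Attia, Koren (2024). How free is parameter-free stochastic optimization? arXiv:2402.03126.
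- Bolte, Daniilidis, Ley, Mazet (2010). Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. AMS.
- Cartis, Scheinberg (2018). Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program.
- Chen, Ji, Zhang (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Chen, Xiao, Balasubramanian (2023). Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067.
- Chu, Xu, Yao, Zhang (2024). SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. ICML.
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. NeurIPS.
- Dagréou, Ablin, Vaiter, Moreau (2022). A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. arXiv:2201.13409.
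- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
- Fatkhullin, Etesami, He, Kiyavash (2022). Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. NeurIPS.
- Foster, Sekhari, Shamir, Srebro, Sridharan, Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. COLT.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim.
- Ghadimi, Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Gong, Hao, Liu (2025). Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. arXiv:2509.15399.
- Gu, Wu, Yang (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
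- Hu, Qiu, Guo, Zhang, Yang (2023). Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. ICML.
- Huo, Su (2024). Alternating stochastic variance-reduced algorithms with optimal complexity for bilevel optimization. arXiv:2404.11377.
- Jiang, Yang, Wang, Zhang (2024). Adaptive variance reduction for stochastic optimization under weaker assumptions. arXiv:2406.01959.
- Josz (2023). Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program.
- Khanduri, Zeng, Hong, Wai, Wang, Yang (2021). A near-optimal algorithm for stochastic bilevel optimization via double-momentum. NeurIPS.
- Kurdyka (1998). On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier.
- Li, Gu, Huang (2022). A fully single loop algorithm for bilevel optimization without Hessian inverse. AAAI; arXiv:2112.04660.
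- Li, Mou, Wainwright, Jordan (2022). ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT.
- Łojasiewicz (1965). Ensembles semi-analytiques. IHÉS notes.
- Nguyen, Liu, Scheinberg, Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML.
- Pan, Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Tadić (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stoch. Process. Appl.
- Yang, Ban, Huang, Ma, Ji (2024). Tuning-free bilevel optimization: New algorithms and convergence analysis. arXiv:2410.05140.
- Yang, Ji, Liang (2021). Provably faster algorithms for bilevel optimization. NeurIPS.
- Zhao, Yan, Attia, Koren, Zhang, Zhao (2026). Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888.

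## Appendix A: Preliminary Results

**Comparison of assumptions.** Li, Gu and Huang impose their boundedness, Lipschitz and strong convexity conditions on every sample (their Appendix A), and their telescoping argument uses a lower bound on $f$. With their variance assumption, this gives Assumptions A, B(a), B(c) and C after merging constants. A convex sample with $L_G$-Lipschitz gradient has a cocoercive gradient and satisfies $H(z;\xi)^2\preceq L_GH(z;\xi)$. Taking expectations gives B(b).

**Proof of Proposition 1.** By Jensen's inequality, $\nabla F$ is $L_F$-Lipschitz, $H$ and $J$ are $\rho$-Lipschitz, $\|J\|\le C_G$, and $\mu I\preceq H\preceq L_GI$. In particular $\|v(z)\|\le M$. The identity

$$H(z)(v(z)-v(z'))=\partial_\omega F(z)-\partial_\omega F(z')+(H(z')-H(z))v(z')$$

shows that $v$ is $(\bar L/\mu)$-Lipschitz. Therefore $\Psi$ is Lipschitz with constant $\bar L+C_G\bar L/\mu=\Gamma\bar L$.

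The implicit function theorem gives $\nabla_\lambda\omega_\lambda=-JH^{-1}$. This yields the formula for $\nabla f$ and shows that $\lambda\mapsto(\lambda,\omega_\lambda)$ is $\Gamma$-Lipschitz. Hence $\nabla f$ is $\Gamma^2\bar L$-Lipschitz. ∎

## Appendix B: Proof of Corollary 3.2

We use the curve selection lemma (Łojasiewicz 1965): if $x$ lies in the closure of a semianalytic set $S$, there is an analytic arc that equals $x$ at $t=0$ and lies in $S$ for small $t>0$.

It implies a classical coordinatewise form of the Bochnak–Łojasiewicz inequality. If $\psi$ is analytic near $a^0$, then for some $A$ and all $a$ near $a^0$,

$$|\psi(a)-\psi(a^0)|\le A\,\|(a-a^0)\odot\nabla\psi(a)\|,\tag{5}$$

where $\odot$ is the coordinatewise product.

To prove (5), assume $a^0=0$ and $\psi(0)=0$. If (5) fails, the origin lies in the closure of

$$\{(a,b):b^2\psi(a)^2>\|a\odot\nabla\psi(a)\|^2\}.$$

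Choose an analytic arc $(a(t),b(t))$ entering this set from the origin. Then $\psi(a(t))$ vanishes to a finite order $m\ge1$. Since $b(t)=O(t)$, each $a_i\partial_i\psi$ is $O(t^{m+1})$ along the arc. Analyticity gives $ta_i'(t)=O(|a_i(t)|)$, so

$$t\frac d{dt}\psi(a(t))=\sum_ita_i'(t)\,\partial_i\psi(a(t))=O(t^{m+1}).$$

The left side has order exactly $m$, a contradiction.

*Case (a).* The analytic implicit function theorem shows that $f$ is analytic. Cover the compact sublevel set by finitely many balls of radius at most one on which (5) holds for $f$. Then (2) holds with the values of $f$ at their centers.

*Case (b).* By continuity, $\partial_{\omega^2}\tilde G\succeq\mu I$ for $a$ in the closed cube. Thus $f=\psi\circ\operatorname{sig}$, where $\psi$ extends analytically near each point $a^0$ of the cube. For $a=\operatorname{sig}(\lambda)$ close enough to $a^0$ we have $|a_i-a_i^0|\le2a_i(1-a_i)$, whether $a_i^0$ is $0$, $1$ or interior. Since $\partial_if(\lambda)=a_i(1-a_i)\partial_i\psi(a)$, inequality (5) gives $|f(\lambda)-\psi(a^0)|\le2A\|\nabla f(\lambda)\|$. A finite cover of the cube yields (2). ∎

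## Appendix C: Proof of Lemma 4

### C.1 Notation

In both settings, provided $c_0$ is large enough,

$$r\ge M,\qquad\tau\le1/(12L_G),\qquad\eta\le(\tau\mu)^2/2.$$

Consequently $\tau\mu\le1/(12\kappa)$, $\eta\le\tau\mu/24$ and $\kappa\eta\le1/288$.

Write $X_k\lesssim A$ if $X_k\le CA+R^c(1-\eta/4)^k$ for all $k$. Factors polynomial in $Q$, $1/\eta$, $1/\tau$ and $r$ can be absorbed into $R^c$. We repeatedly use the following rule.

**Unrolling rule.** If $X_0\le R^c$ and $X_{k+1}\le(1-\beta)X_k+A_k$, where $\eta/2\le\beta\le1$ and $A_k\lesssim A$, then $X_k\lesssim A/\beta$.

The rule follows from $\sum_{i<k}(1-\eta/2)^{k-1-i}(1-\eta/4)^i\le(4/\eta)(1-\eta/4)^k$.

All initial values below are at most $R^c$. Indeed, the first steps of $\omega$ and $v$ are zero. The initial estimator errors have norms $\|g(z_0)\|$, $\|\partial_\omega F(z_0)\|$ and $\|\partial_\lambda F(z_0)\|$. These are bounded by comparison with $(\lambda^\circ,\omega_{\lambda^\circ})$, where $g=0$ and $\|\partial_\lambda F\|\le\sqrt{2L_f\Delta}+C_GM$.

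Let $\mathbb E_k$ condition on $\xi_1,\dots,\xi_k$, and write $\xi=\xi_{k+1}$. The states $z_{k+1}$ and $v_{k+1}$ are fixed under this conditioning.

### C.2 Tracking one moving solution

The updates of $\omega$ and $v$ both have the form

$$y_{k+1}=\Pi(y_k-\tau w_k),\qquad w_{k+1}=T_{k+1}(y_{k+1};\xi)+(1-\eta)(w_k-T_k(y_k;\xi)).$$

- For $y=\omega$, $\Pi$ is the identity, $T_k(y;\xi)=g(\lambda_k,y;\xi)$ and $y_k^*=\omega_{\lambda_k}$.
- For $y=v$, $\Pi=\Pi_r$, $T_k(y;\xi)=H(z_k;\xi)y-\partial_\omega F(z_k;\xi)$ and $y_k^*=v(z_k)$.

In each case the mean map $T_k$ is $\mu$-strongly monotone and vanishes at $y_k^*=\Pi y_k^*$. Define

$$x_k=y_{k+1}-y_k,\qquad b_k^2=\mathbb E_k\|T_{k+1}(y_k;\xi)-T_k(y_k;\xi)\|^2,\qquad\varsigma_k^2=\mathbb E_k\|T_k(y_k;\xi)-T_k(y_k)\|^2 .$$

**Lemma 8.** *If $\mathbb Eb_k^2+\eta^2\mathbb E\varsigma_k^2/\kappa\lesssim U$, then*

$$\mu^2\mathbb E\|x_k\|^2\lesssim U,\qquad\mu^2\mathbb E\|y_k-y_k^*\|^2\lesssim\kappa U/\eta .$$

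*If also $b_k\le B$ always, then $\mathbb E(\|x_k\|-2B/\mu)_+^2\lesssim\tau\kappa^2U/\mu$.*

*Proof.* Put

$$e_k=w_k-T_k(y_k),\quad a_k=T_{k+1}(y_{k+1})-T_{k+1}(y_k),\quad\bar b_k=T_{k+1}(y_k)-T_k(y_k),\quad q_k=\langle a_k,x_k\rangle .$$

Then $\|\bar b_k\|\le b_k$. Assumption B gives $\|a_k\|^2\le L_Gq_k$ and $\mu\|x_k\|^2\le q_k\le L_G\|x_k\|^2$. Hence

$$\|x_k-\tau a_k\|^2\le\|x_k\|^2-\tau q_k\le(1-\tau\mu/2)^2\|x_k\|^2.\tag{6}$$

*Estimator error.* We have $e_{k+1}=(1-\eta)e_k+\nu_k$, where $\nu_k$ is the conditionally centered version of

$$[T_{k+1}(y_{k+1};\xi)-T_{k+1}(y_k;\xi)]+[T_{k+1}(y_k;\xi)-T_k(y_k;\xi)]+\eta T_k(y_k;\xi).$$

By B(b),

$$\mathbb E_k\|\nu_k\|^2\le3(L_Gq_k+b_k^2+\eta^2\varsigma_k^2),\qquad\mathbb E_k\|e_{k+1}\|^2\le(1-\eta)\|e_k\|^2+\mathbb E_k\|\nu_k\|^2.\tag{7}$$

*Step length.* Since $w_{k+1}-w_k=a_k+\bar b_k-\eta e_k+\nu_k$ and $\Pi$ is nonexpansive,

$$\|x_{k+1}\|\le\|m_k-\tau\nu_k\|,\qquad m_k=x_k-\tau a_k-\tau(\bar b_k-\eta e_k).\tag{8}$$

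Young's inequality with parameter $\tau\mu/4$, together with (6), gives

$$\|m_k\|^2\le\|x_k\|^2-\tfrac34\tau q_k+\tfrac{10\tau}\mu(b_k^2+\eta^2\|e_k\|^2).$$

Adding $\tau^2\mathbb E_k\|\nu_k\|^2$ yields

$$\mathbb E_k\|x_{k+1}\|^2\le\|x_k\|^2-\tfrac\tau2q_k+\tfrac{11\tau}\mu(b_k^2+\eta^2\|e_k\|^2)+3\tau^2\eta^2\varsigma_k^2.\tag{9}$$

Let $V_k=\|e_k\|^2+12L_G\|x_k\|^2/\tau$. Combining (7) and (9) leaves the term $-3L_Gq_k$ and the coefficient $1-\eta+132\kappa\eta^2\le1-\eta/2$ on $\|e_k\|^2$. Since $q_k\ge\mu\|x_k\|^2$ and $\tau\mu/4\ge\eta/2$,

$$\mathbb E_kV_{k+1}\le(1-\eta/2)V_k+135\kappa b_k^2+6\eta^2\varsigma_k^2 .$$

Unrolling gives $\mathbb E\|e_k\|^2\lesssim\kappa U/\eta$. The last two terms of (9) therefore have expectation $\lesssim\tau U/\mu$. Unrolling (9) with $\beta=\tau\mu/2$ gives $\mu^2\mathbb E\|x_k\|^2\lesssim U$.

*Distance to the solution.* As in (6), the map $y\mapsto y-\tau T_k(y)$ contracts by the factor $1-\tau\mu/2$. Thus

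$$\|y_k-y_k^*\|\le\|x_k\|+(1-\tau\mu/2)\|y_k-y_k^*\|+\tau\|e_k\|,$$

so $\mu\|y_k-y_k^*\|\le2\|x_k\|/\tau+2\|e_k\|$. The second claim follows from $(\tau\mu)^{-2}\le1/\eta$.

*Long steps.* Let $\phi(x)=(\|x\|-2B/\mu)_+^2$. This is the squared distance to a ball, so its gradient is 2-Lipschitz. It is also nondecreasing in $\|x\|$. By (8),

$$\mathbb E_k\phi(x_{k+1})\le\phi(m_k)+\tau^2\mathbb E_k\|\nu_k\|^2 .$$

By (6) and $\|\bar b_k\|\le B$,

$$\|m_k\|-2B/\mu\le(1-\tau\mu/2)(\|x_k\|-2B/\mu)+\tau\eta\|e_k\|.$$

Convexity of $t\mapsto t_+^2$ now gives

$$\mathbb E\phi(x_{k+1})\le(1-\tau\mu/2)\mathbb E\phi(x_k)+\tfrac{2\tau}\mu\eta^2\mathbb E\|e_k\|^2+\tau^2\mathbb E\|\nu_k\|^2 .$$

The bounds already proved, with $q_k\le L_G\|x_k\|^2$ and $\eta\le\tau\mu$, show that the last two terms are $\lesssim\tau^2\kappa^2U$. Unrolling proves the last claim. ∎

### C.3 Bounds for the three errors

Set

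$$U_1=C_G^2\alpha^2+\frac{\eta^2\sigma^2}\kappa,\qquad U_2=\Gamma^2\bar L^2\alpha^2+\frac{\eta^2\Sigma^2}{\kappa\Gamma^2}.$$

Then $\bar L^2(\alpha^2+U_1/\mu^2)\le U_2$ and $\Gamma^2\kappa U_2/\eta=\mathcal E$.

**Inner state.** Here $b_k\le C_G\alpha$ and $\varsigma_k\le\sigma$. Lemma 8 with $U=U_1$ gives

$$\bar L^2\,\mathbb E\|z_{k+1}-z_k\|^2\lesssim U_2,\qquad\Gamma^2\bar L^2\,\mathbb E\|\omega_k-\omega_{\lambda_k}\|^2\lesssim\mathcal E.\tag{10}$$

**Auxiliary state.** By Minkowski's inequality, $b_k$ and $\varsigma_k$ are at most

$$\hat b_k=(L_F+\rho\|v_k\|)\|z_{k+1}-z_k\|,\qquad\hat\varsigma_k=\sigma(1+\|v_k\|).$$

We claim that

$$\mathbb E\hat b_k^2+\eta^2\mathbb E\hat\varsigma_k^2/\kappa\lesssim U_2.\tag{11}$$

In setting (I), this follows from (10) and $\|v_k\|\le M$.

In setting (II) we argue in two passes. The exponents in $P$ below do not depend on $c_0$, which is chosen last. First use only $\|v_k\|\le r$. By (10), Lemma 8 applies with $U=Pr^2(\alpha^2+\eta^2)$, and so

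$$\mathbb E\|v_k-v(z_k)\|^2\lesssim Pr^2(\alpha^2/\eta+\eta)\le P\eta^{3/8}\le Q^{-4}.$$

As $\rho\le Q$ and $L_F\ge1/Q$, this implies

$$\mathbb E(L_F+\rho\|v_k\|)^2\lesssim\bar L^2,\qquad\mathbb E\hat\varsigma_k^2\lesssim\sigma^2(1+M)^2.$$

Next, the last claim of Lemma 8 for the inner state gives $\|z_{k+1}-z_k\|\le2\Gamma\alpha+\zeta_k$ with $\mathbb E\zeta_k^2\lesssim P\tau(\alpha^2+\eta^2)$. Since $r^2\tau=\eta^{1/8}$,

$$\begin{aligned}\mathbb E\hat b_k^2&\le8\Gamma^2\alpha^2\,\mathbb E(L_F+\rho\|v_k\|)^2+2(L_F+\rho r)^2\,\mathbb E\zeta_k^2\\&\lesssim\Gamma^2\bar L^2\alpha^2+P\eta^{1/8}(\alpha^2+\eta^2).\end{aligned}$$

Because $U_2\ge Q^{-4}(\alpha^2+\eta^2)$, this proves (11) for large $c_0$.

In both settings, Lemma 8 with $U=U_2$ now gives

$$\mu^2\mathbb E\|v_{k+1}-v_k\|^2\lesssim U_2,\qquad C_G^2\,\mathbb E\|v_k-v(z_k)\|^2\lesssim\mathcal E.\tag{12}$$

**Hyper-gradient estimator.** Let $e_k'=d_k-\partial_\lambda F(z_k)+J(z_k)v_k$. The decomposition used for (7), with B(a) in place of B(b), gives

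$$\mathbb E_k\|e_{k+1}'\|^2\le(1-\eta)\|e_k'\|^2+3\big(C_G^2\|v_{k+1}-v_k\|^2+\hat b_k^2+\eta^2\hat\varsigma_k^2\big).$$

By (11) and (12), the last term has expectation $\lesssim\kappa\Gamma^2U_2$. Hence $\mathbb E\|e_k'\|^2\lesssim\mathcal E$. Finally,

$$\theta_k\le\|e_k'\|+C_G\|v_k-v(z_k)\|+\Gamma\bar L\|\omega_k-\omega_{\lambda_k}\|,$$

so $\mathbb E\theta_k^2\lesssim\mathcal E$. For $k\ge C_0\eta^{-1}\log R$, the transient term is at most $R^{-2}\le\sigma^2\eta\le\mathcal E$. This proves Lemma 4. ∎

## Appendix D: Proofs of the Theorems

### D.1 Proof of Theorem 5

For small $c_1$, setting (I) applies and $\mathcal E=2c_1\epsilon^2$. Also $L_f^2\alpha^2\le\mathcal E$. Condition (4) ensures that $n\ge C_0\eta^{-1}\log R$ and $\alpha n\ge16D_\epsilon$.

A bar denotes an average over $k=n,\dots,2n-1$. Lemma 2 is deterministic, so we may apply it with the path-dependent level

$$s=\epsilon/4+12(\bar\theta+L_f\alpha).$$

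We have $D_s\le D_{\epsilon/4}\le4D_\epsilon$. Sum (1), using $\lambda_n=\lambda^\circ$ and $\Phi_s\ge0$:

$$\frac{\#\{k:\|d_k\|\ge s\}}n\le\frac{D_s}{\alpha n}+\frac{3(\bar\theta+L_f\alpha)}s\le\frac12 .$$

Thus every kept index has $\|d_k\|<s$, and each is output with probability at most $2/n$. By Lemma 4,

$$\mathbb E\|\nabla f(\hat\lambda)\|^2\le2\,\mathbb Es^2+4\,\mathbb E\overline{\theta^2}\le\epsilon^2/4+C\mathcal E\le\epsilon^2$$

when $c_1$ is small enough. ∎

### D.2 One call of Algorithm 2

**Lemma 9.** *Let $\epsilon\le Q^{-c}$ and $K\epsilon^2\ge Q^c+C\log^2(1/\epsilon)$, with $c,C$ large enough. Start Algorithm 2 at an anchor $\bar\lambda$ with $\|\bar\lambda-\lambda^\circ\|\le\epsilon^{-5}$, and let $\bar\lambda'$ be its final anchor. With probability at least $1-P/W$, all of the following hold:*

1. *Any reported point satisfies $\|\nabla f\|\le\epsilon$.*
2. *$f(\bar\lambda')\le f(\bar\lambda)$.*
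3. *If no point is reported, then $K\le C\Sigma L\epsilon^{-2}\big(\Phi_{\epsilon/2}(\bar\lambda)-\Phi_{\epsilon/2}(\bar\lambda')\big)$.*

*Proof.* Put $s=\epsilon/2$. By choosing $c$ large, we may assume that $W$ exceeds any fixed power of $Q$. In particular, the list has at most $(2\log_2W+1)^2\le W$ pairs.

*Lemma 4 applies to every run.* Each listed pair satisfies $\epsilon^{9/4}\le\eta\le\epsilon^{7/4}$ and $\alpha\le\epsilon^{7/4}\le\eta^{3/4}$. The checking runs have $\alpha=0$ and a smaller $\eta$. So setting (II) holds throughout.

Every run starts within $\epsilon^{-5}+K$ of $\lambda^\circ$, which gives $\log R\le C\log K$. In every run, the product of $\eta$ and the half-length is at least

$$\frac{K\epsilon^2}{16W^{17}}\ge\frac{\sqrt{K\epsilon^2}}{16}\ge C_0\log R .$$

The last step uses $\log K=\log(K\epsilon^2)+2\log(1/\epsilon)$ and the hypothesis on $K$. Hence Lemma 4 holds on the second half of each run, conditionally on everything before that run.

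Every listed pair has $\mathcal E\le PW^3\epsilon^2$. Moreover, rounding $c_2\epsilon^2/(\Sigma L)$ and $c_2\epsilon^2/\Sigma^2$ down to the grid, for a small absolute constant $c_2$, gives a listed pair $(\alpha_*,\eta_*)$ for which $\mathbb E\theta_k^2\le(s/40)^2$.

*Three likely events.* Let $Z_k=\min\{1,\|d_k\|/s\}-3\theta_k/s$.

- **(E1)** Every check satisfies $\|\hat d_i-\nabla f(\lambda_{k_i})\|\le s/100$. By Markov's inequality, one check fails with probability at most $PW^{-9}$. There are at most $2W^8$ checks.
- **(E2)** In every round, the average of the $Z_{k_i}$ is within $1/8$ of $\bar Z$. Since $\mathbb E\overline{Z^2}\le PW^3$, Chebyshev's inequality, applied conditionally on the path, bounds the failure probability of one round by $PW^{-3}$. There are at most $2W^2$ rounds.
- **(E3)** Call a round with $(\alpha_*,\eta_*)$ *poor* if the average of the $\theta_{k_i}$ exceeds $3s/40$. Let $X$ be the number of poor rounds minus the number of other rounds with this pair. The event is that $X$ never reaches $W$. A round is poor with conditional probability at most $1/3$, so $2^X$ is a nonnegative supermartingale. By Ville's inequality, the event fails with probability at most $2^{-W}$.

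All three events hold with probability at least $1-P/W$. Assume they do. Claim 1 follows from (E1).

*Accepted rounds make progress.* In an accepted round every $\|\hat d_i\|$ exceeds $s$, and the numbers $\beta_i=\|\hat d_i-d_{k_i}\|/s$ average at most $1/10$. By (E1),

$$Z_{k_i}\ge(1-\beta_i)-3(\beta_i+1/100).$$

Hence (E2) gives $\bar Z\ge0.57-0.125=0.445$. Also $3L_f\alpha/s\le6L_f\epsilon^{3/4}\le0.1$. Summing (1) shows that the round lowers $\Phi_s$ at the anchor by at least $\alpha n/3$. Since $\Phi_s$ is a nondecreasing function of $f$, claim 2 follows.

*Many rounds are accepted.* Suppose no point is reported. A round with $(\alpha_*,\eta_*)$ that is not poor is accepted, because $3/40+1/100<1/10$. By (E3), the algorithm never leaves this pair once it reaches it. It therefore completes all $2W^2$ rounds, always with $\alpha\ge\alpha_*$.

For each of the at most $W$ pairs, rejections exceed acceptances by at most $W$. So at least $W^2/2$ rounds are accepted, and

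$$\Phi_s(\bar\lambda)-\Phi_s(\bar\lambda')\ge\frac{W^2}2\cdot\frac{\alpha_*n}3\ge\frac{\alpha_*K}{96}.$$

Since $\alpha_*\ge c_2\epsilon^2/(2\Sigma L)$, this is claim 3. ∎

### D.3 Proof of Theorem 6

The hypotheses imply those of Lemma 9 and give $P/W\le\delta$. On the event of that lemma, failure to report would force

$$K\le C\Sigma L\epsilon^{-2}D_{\epsilon/2}\le2C\Sigma L\epsilon^{-2}D_\epsilon .$$

This contradicts the assumed budget when the theorem's constant is large enough. So a point is reported, and it satisfies $\|\nabla f\|\le\epsilon$. ∎

### D.4 Proof of Theorem 7

For large $j$, stages up to $j$ use at most $32^j$ samples, and all outer steps have length at most one. Lemma 9 therefore applies to every call in every sufficiently late stage. Call $i$ of stage $j$ has

$$1/W\le2\big(j^{-2}2^{-i/34}+2^{-j/4}\big),$$

which is summable over $j$ and $0\le i\le2j$. By the Borel–Cantelli lemma, almost surely the conclusions of Lemma 9 hold for all calls from some stage $j_0$ on. Fix such an outcome.

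Let $\bar\lambda_j$ be the anchor at the start of stage $j$. For $j\ge j_0$, the values $f(\bar\lambda_j)$ are nonincreasing and bounded below. Thus $\Delta_j=f(\bar\lambda_j)-f(\bar\lambda_{j+1})\to0$.

Let $B_j$ be the total budget of the calls in stage $j$ that do not report, and put $s=2^{-j-1}$. Claims 2 and 3 give

$$B_j\le C\Sigma L\,4^j\big(\Phi_s(\bar\lambda_j)-\Phi_s(\bar\lambda_{j+1})\big)\le2C\Sigma L\,8^j\Delta_j=o(8^j).\tag{13}$$

The last available budget of stage $j$ exceeds $16^j$, so every sufficiently late stage reports a point. That point has $\|\nabla f\|\le2^{-j}$. Because the budgets double, the stage uses at most $2B_j+j^{68}4^j$ samples.

The total number $K_j$ of samples used through stage $j$ is therefore $o(8^j)$. For $K_j\le K<K_{j+1}$,

$$K^{2/3}\|\nabla f(\hat\lambda_K)\|^2\le K_{j+1}^{2/3}\,4^{-j}\longrightarrow0 .$$

For the second assertion, apply Lemma 3 on the sublevel set of $\bar\lambda_{j_0}$. It gives $\Phi_s(\bar\lambda_j)\le\Phi_s(\bar\lambda_{j_0})=O(j)$. The first inequality in (13) then yields $K_j=O(j^{68}4^j)$, and hence $\|\nabla f(\hat\lambda_K)\|^2=O(\log^{68}K/K)$. ∎
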